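\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{hyp}{Assumption}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\fix}{fix}

\newcommand\oS{\mathsf{S}}
\newcommand\oX{\mathsf{X}}
\newcommand\oY{\mathsf{Y}}
\newcommand\cP{\mathcal{P}}
\newcommand\PP{\mathbb{P}}

\title{Almost Sure Convergence of Randomized Gauss-Seidel Iterations \\
using a Maximum Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Consider a firmly non-expansive operator on a product of Euclidean spaces,
iterated by updating one randomly drawn block at a time. Iutzeler, Bianchi,
Ciblat and Hachem showed that the iterates converge almost surely to a fixed
point whenever one exists. A simpler proof of their theorem is given. The
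probability that the iterates fail to settle, seen as a function of the
starting point, has the mean value property and is small near the fixed
points. A maximum principle forces it to vanish. The argument needs no
martingale convergence theorem, no countable dense set of fixed points, and no
study of the cluster points of the random trajectory. The convergence of the
asynchronous Alternating Direction Method of Multipliers (ADMM) follows.
\end{abstract}

\section{Introduction}

Consider a firmly non-expansive operator $\oS$ on a product
$\oY=\oY_1\times\cdots\times\oY_L$ of Euclidean spaces, and the equation
\begin{equation}
\label{eq:pb}
\zeta=\oS(\zeta)\,.
\end{equation}
Suppose that~(\ref{eq:pb}) must be solved by refreshing a single block of
$\zeta$ at a time, this block being drawn at random.

This situation is met in distributed optimization, where each block is stored
by a small group of agents and the groups wake up without coordination. The
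main result of Iutzeler \emph{et al.}~\cite[Th.~2]{IBCH} is that the iterates
converge almost surely to a solution of~(\ref{eq:pb}), if there is one. A proof
faces two obstacles. A single update may increase the distance to a solution.
Moreover, the solutions may form a continuum, so that the limit is random and
cannot be named in advance.

Earlier work can be sorted into three groups. The first one contains the proof
of~\cite{IBCH}, its extensions by Bianchi \emph{et al.}~\cite{BHI} and by
Combettes and Pesquet~\cite{CP}, and the textbook account~\cite{RY}. These works
follow one scheme, which is the simplest that we know of. A descent inequality
shows that a weighted squared distance to any given solution is a
supermartingale. One then
\begin{itemize}
\item[(a)] applies the convergence theorem of Doob, or that of Robbins and
Siegmund~\cite{RS};
\item[(b)] makes the exceptional null set independent of the solution, by means
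of a countable dense set of solutions;
\item[(c)] shows that the residual vanishes almost surely;
\item[(d)] proves that almost every trajectory has a single cluster point.
\end{itemize}
The scheme is formalized in~\cite[Prop.~2.3]{CP} and remains in use in recent
contributions~\cite{CM,CCP}. The second group is quantitative. Neri \emph{et
al.}~\cite{NPP} bound fluctuations through a finitary Robbins-Siegmund theorem.
Pischke and Powell~\cite{PP} obtain rates under a regularity assumption, by
combining martingale estimates with measurable selections of nearby solutions.
The third group treats random iterations as Markov chains or stochastic
dynamical systems. It includes results on convergence in
distribution~\cite{HLS}, and the theories of stochastic stability~\cite{Kushner}
and semistability~\cite{ZW,HRJ}. The latter is the closest in spirit to this
paper, since it links convergence within a continuum of equilibria to the
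stability of each of them.

\noindent {\bf Contributions.} We prove \cite[Th.~2]{IBCH}, under the same
hypotheses, without any of the steps (a)--(d). Instead of following a random
trajectory, we study a deterministic function: the probability of failure as a
function of the initial value. Once the descent inequality of~\cite{IBCH} is
written down, a short induction shows that this function is small near the
solutions, and a maximum principle shows that it is zero. The proof invokes no
outside result other than the Bolzano-Weierstrass theorem and the Cauchy
criterion. From probability theory, it uses independence and countable
additivity only.
\smallskip

The theorem and its complete proof are in Section~\ref{sec:randprox}, which
ends with a discussion of the origin of each ingredient. The consequence for
the asynchronous ADMM is drawn in Section~\ref{sec:randadmm}.

\subsection*{Notations}

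A point of $\oY$ is written $\zeta=(\zeta_1,\ldots,\zeta_L)$, and
$\|\zeta\|^2=\sum_\ell\|\zeta_\ell\|^2$. The $\ell$th block of $\oS(\zeta)$ is
$\oS_\ell(\zeta)$, and $\fix(\oS)$ is the set of solutions of~(\ref{eq:pb}).
For a convex function $f$, the symbols $\partial f$ and $f^*$ stand for its
subdifferential and its conjugate. The adjoint of a linear map $M$ is $M^*$.

\section{A Randomized Fixed Point Algorithm}
\label{sec:randprox}

\subsection{Firmly non-expansive operators}

An operator $\oS$ with domain $\oY$ is \emph{firmly non-expansive} when
\[
\langle \zeta-\zeta',\oS(\zeta)-\oS(\zeta')\rangle
\geq\|\oS(\zeta)-\oS(\zeta')\|^2
\]
for all $\zeta,\zeta'$. By the Cauchy-Schwarz inequality, such an operator is
single valued and $1$-Lipschitz. For $a\in\fix(\oS)$, the choice $\zeta'=a$
gives $\langle\zeta-\oS(\zeta),\oS(\zeta)-a\rangle\geq0$, that is,
\begin{equation}
\label{eq:firm}
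\|\oS(\zeta)-a\|^2\leq\|\zeta-a\|^2-\|\oS(\zeta)-\zeta\|^2 .
\end{equation}

\subsection{Random Gauss-Seidel iterations}

Let $\hat\oS_\ell(\zeta)$ be the point obtained from $\zeta$ by replacing its
$\ell$th block with $\oS_\ell(\zeta)$. The blocks to be updated are drawn as
follows.

\begin{hyp}
\label{hyp:xi}
The sequence $(\xi^k)_{k\geq1}$ is i.i.d.\ on $\{1,\ldots,L\}$, and each
$p_\ell\triangleq\PP[\xi^1=\ell]$ is positive.
\end{hyp}

\begin{theo}[Main result, {\cite[Th.~2]{IBCH}}]
\label{theo:main}
Suppose that $\oS$ is firmly non-expansive with domain $\oY$, that it has a
fixed point, and that Assumption~\ref{hyp:xi} holds. Whatever $\zeta^0\in\oY$,
the iterates $\zeta^{k+1}=\hat\oS_{\xi^{k+1}}(\zeta^k)$ converge with
probability one to a $\fix(\oS)$-valued random variable.
\end{theo}

\begin{proof}
Write $\PP_\zeta$ to indicate that $\zeta^0=\zeta$. For any real function $u$ on
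$\oY$, define the average
\[
\cP u(\zeta)\triangleq\sum_{\ell=1}^L p_\ell\,u(\hat\oS_\ell(\zeta))\,.
\]
Consider the $[0,\infty]$-valued random variable
\[
D\triangleq\lim_{n\to\infty}\ \sup_{j,k\geq n}\|\zeta^j-\oS(\zeta^k)\|\,.
\]
If $D=0$, then $(\zeta^k)$ is a Cauchy sequence by the triangle inequality, and
its limit is a fixed point because $\oS$ is continuous. It is therefore enough
to fix $\varepsilon>0$ and to prove that
\[
h(\zeta)\triangleq\PP_\zeta[D>2\varepsilon]
\]
is identically zero. Given $\xi^1=\ell$, the sequence
$(\zeta^1,\zeta^2,\ldots)$ is distributed as the iterates started at
$\hat\oS_\ell(\zeta^0)$. Since deleting the first iterate does not change $D$,
we have
\begin{equation}
\label{eq:mean}
h=\cP h\,.
\end{equation}

\noindent\emph{1) Descent.} For $a\in\fix(\oS)$, set
\[
W_a(\zeta)\triangleq\sum_{\ell=1}^L p_\ell^{-1}\|\zeta_\ell-a_\ell\|^2
\ \geq\ \|\zeta-a\|^2 .
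\]
Updating block $\ell$ adds
$p_\ell^{-1}(\|\oS_\ell(\zeta)-a_\ell\|^2-\|\zeta_\ell-a_\ell\|^2)$ to $W_a$.
The average increment is thus $\|\oS(\zeta)-a\|^2-\|\zeta-a\|^2$,
and~(\ref{eq:firm}) yields
\begin{equation}
\label{eq:descent}
\cP W_a(\zeta)\leq W_a(\zeta)-\|\oS(\zeta)-\zeta\|^2 .
\end{equation}

\noindent\emph{2) The function $h$ is small near any fixed point $a$.} Let
\[
q_n(\zeta)\triangleq
\PP_\zeta\bigl[\,\|\zeta^k-a\|>\varepsilon\text{ for some }k<n\,\bigr].
\]
We check by induction that $q_n\leq W_a/\varepsilon^2$, starting from $q_0=0$.
If $\|\zeta-a\|>\varepsilon$, the bound at $\zeta$ exceeds one. Otherwise,
splitting again according to the value of $\xi^1$,
\[
q_{n+1}(\zeta)=\cP q_n(\zeta)\leq\cP W_a(\zeta)/\varepsilon^2
\leq W_a(\zeta)/\varepsilon^2 .
\]
If all the $\zeta^k$ lie within distance $\varepsilon$ of $a$, then so do all
the $\oS(\zeta^k)$ by~(\ref{eq:firm}), and $D\leq2\varepsilon$. Hence
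\begin{equation}
\label{eq:small}
h\leq\lim_n q_n\leq W_a/\varepsilon^2\quad\text{for every }a\in\fix(\oS).
\end{equation}

\noindent\emph{3) Maximum principle.} Pick $a\in\fix(\oS)$ and $\delta>0$. Set
$u\triangleq h-\delta W_a$ and $m\triangleq\sup_{\oY}u\leq1$.
By~(\ref{eq:mean}) and~(\ref{eq:descent}), every $\zeta$ satisfies
\begin{equation}
\label{eq:max}
u(\zeta)+\delta\|\oS(\zeta)-\zeta\|^2\leq\cP u(\zeta)\leq m\,.
\end{equation}
Choose points $\eta^n\in\oY$ such that $u(\eta^n)\to m$. They are bounded,
because $\delta W_a\leq1-u$, so we may assume that they converge to a point $b$.
By~(\ref{eq:max}), $\oS(\eta^n)-\eta^n\to0$, whence $b\in\fix(\oS)$.
Applying~(\ref{eq:small}) to this fixed point gives
\[
u(\eta^n)\leq h(\eta^n)\leq W_b(\eta^n)/\varepsilon^2\longrightarrow0\,.
\]
Thus $m\leq0$, which means that $h\leq\delta W_a$ everywhere. Letting
$\delta\to0$, we obtain $h=0$.
\end{proof}

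\subsection{Discussion}

\noindent{\bf What is saved.} In the usual proof, the fixed point to which the
descent inequality must finally be applied is a cluster point of the
trajectory. This point is random, so an almost sure statement is needed for all
fixed points simultaneously. Above, the same role is played by $b$, which is
deterministic, and the issue disappears. Furthermore, we never have to show
that a distance $W_a(\zeta^k)$ converges, that the trajectory is bounded, or
that its residual vanishes. These facts are consequences of the theorem rather
than steps towards it. If the supermartingale convergence theorem is granted,
the usual proof can be written in a comparable space. The proof above has no
such theorem behind it, and hence no upcrossing inequality or stopping time
either.

\smallskip
\noindent{\bf Origin of the ingredients.} The weights $p_\ell^{-1}$ and
inequality~(\ref{eq:descent}) are those of~\cite{IBCH}. The bound on $q_n$ is an
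instance of Ville's inequality~\cite{Ville}, a standard way of establishing
stability in probability~\cite{Kushner}. Its proof by induction on the horizon
is in the manner of Dubins and Savage~\cite{DS}. The mean value
property~(\ref{eq:mean}) of shift-invariant events is classical for Markov
chains~\cite[Ch.~17]{MT}. Subtracting a small multiple of a coercive
supersolution is the device behind Khas'minskii's test for Liouville
properties, see~\cite{MV}. Our contribution is to apply this device to the
failure probability $h$, in place of steps (a)--(d). To our knowledge,
Theorem~\ref{theo:main} has not been proved in this way before.

\smallskip
\noindent{\bf Scope.} The operator enters only through its continuity and
through~(\ref{eq:firm}), where any positive constant in front of the last term
would do. The proof thus applies to $\alpha$-averaged operators with
$0<\alpha<1$. It also applies when i.i.d.\ subsets of blocks are updated, as
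in~\cite{BHI,CP}: let $\cP$ average over the subsets, and let $p_\ell>0$ be the
probability that block $\ell$ is selected. On the other hand, we use the finite
dimension of $\oY$ and the fact that the update rule does not depend on time.
Both are part of the setting of~\cite{IBCH}, but the results of~\cite{CP} on
Hilbert spaces and on inexact iterations are not recovered.

\section{Application to Random ADMM}
\label{sec:randadmm}

For completeness, we derive from Theorem~\ref{theo:main} the convergence of the
algorithm which motivated it. The construction is that of~\cite{IBCH}, and rests
on the link between ADMM and Douglas-Rachford splitting~\cite{EB}.

\subsection{Douglas-Rachford operator}

Each agent $v$ of a finite set $V$ holds a closed proper convex function $f_v$
on a Euclidean space $\oX$, and the goal is to minimize $\sum_vf_v$. Let
$A_1,\ldots,A_L$ be non-empty sets covering $V$, such that any two agents are
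joined by a chain in which consecutive agents belong to a common $A_\ell$.
Take $\oY_\ell=\oX^{A_\ell}$. For $x\in\oX^V$, set $f(x)=\sum_vf_v(x(v))$ and
let $Mx\in\oY$ be the list of the restrictions of $x$ to the sets $A_\ell$.
Let $C\subset\oY$ be the subspace of points whose blocks are constant
functions. Then $M$ is injective, and $Mx\in C$ exactly when $x$ is constant.
The problem and its dual read
\begin{equation}
\label{eq:pd}
\min_{x\,:\,Mx\in C}f(x)\qquad\text{and}\qquad
\min_{\lambda\in C^\perp}f^*(-M^*\lambda)\,.
\end{equation}
Call $(x,\lambda)$ a \emph{primal-dual pair} if
\[
Mx\in C,\quad\lambda\in C^\perp,\quad-M^*\lambda\in\partial f(x)\,.
\]
Such a pair solves both problems in~(\ref{eq:pd}). Indeed, by the Fenchel-Young
inequality, the sum of the two objectives is nonnegative at feasible points and
is zero at a primal-dual pair.

\begin{hyp}
\label{hyp:kkt}
A primal-dual pair exists.
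\end{hyp}

By the sum rule for subdifferentials, this holds when the $f_v$ are real valued
and their sum has a minimizer. When infinite values are allowed, the existence
of a minimizer is not sufficient: take $f_1(t)=-\sqrt t$ with domain
$[0,\infty)$ and $f_2=0$ with domain $(-\infty,0]$.

Fix $\rho>0$. Decompose any $\zeta\in\oY$ as $\zeta=\lambda_\zeta+\rho z_\zeta$
with $\lambda_\zeta\in C^\perp$ and $z_\zeta\in C$, and define
\begin{align*}
x_\zeta&\triangleq\argmin_{x\in\oX^V}\ f(x)+\langle\lambda_\zeta,Mx\rangle
+\frac\rho2\|Mx-z_\zeta\|^2,\\
\oS(\zeta)&\triangleq\lambda_\zeta+\rho Mx_\zeta\,.
\end{align*}
As $M$ is injective, the minimizer exists and is unique. It is characterized by
\begin{equation}
\label{eq:opt}
-M^*\bigl(\lambda_\zeta+\rho(Mx_\zeta-z_\zeta)\bigr)\in\partial f(x_\zeta)\,.
\end{equation}

\begin{lemma}
\label{lem:S}
The operator $\oS$ is firmly non-expansive. If $\zeta\in\fix(\oS)$, then
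$(x_\zeta,\lambda_\zeta)$ is a primal-dual pair. Under
Assumption~\ref{hyp:kkt}, $\fix(\oS)\neq\emptyset$.
\end{lemma}

\begin{proof}
Note that $\zeta-\oS(\zeta)=\rho(z_\zeta-Mx_\zeta)$. Let $\Delta$ denote the
difference between the values of a quantity at two points of $\oY$. Since
$\Delta\lambda\perp\Delta z$,
\begin{align*}
\langle\Delta\oS,\Delta\zeta-\Delta\oS\rangle
&=\rho\langle\Delta\lambda+\rho M\Delta x,\Delta z-M\Delta x\rangle\\
&=-\rho\langle\Delta\lambda+\rho(M\Delta x-\Delta z),M\Delta x\rangle .
\end{align*}
This is nonnegative by~(\ref{eq:opt}) and the monotonicity of $\partial f$,
which proves the first claim. At a fixed point, $Mx_\zeta=z_\zeta\in C$,
and~(\ref{eq:opt}) gives the second claim. Finally, let $(x,\lambda)$ be a
primal-dual pair and set $\zeta=\lambda+\rho Mx$. Then $\lambda_\zeta=\lambda$,
$z_\zeta=Mx$, and $x$ satisfies~(\ref{eq:opt}). Hence $x_\zeta=x$ and
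$\oS(\zeta)=\zeta$.
\end{proof}

\subsection{Distributed algorithm}

\begin{theo}
\label{theo:admm}
Under Assumptions~\ref{hyp:xi} and~\ref{hyp:kkt}, let $(\zeta^k)$ be the random
Gauss-Seidel iterates of the above operator, with $\zeta^0$ arbitrary. Then
$(x_{\zeta^k},\lambda_{\zeta^k})$ converges almost surely to a primal-dual pair.
\end{theo}

\begin{proof}
By Lemma~\ref{lem:S} and Theorem~\ref{theo:main}, $\zeta^k$ converges almost
surely to a fixed point. The map $\zeta\mapsto\lambda_\zeta$ is linear. The map
$\zeta\mapsto x_\zeta$ is continuous, because
$\rho Mx_\zeta=\oS(\zeta)-\lambda_\zeta$ and $M$ is injective. The second claim
of Lemma~\ref{lem:S} identifies the limit.
\end{proof}

The minimization defining $x_\zeta$ separates over the agents. Write
$\bar z_i$ for the constant value of the $i$th block of $z_\zeta$, and note that
each block of $\lambda_\zeta$ has zero sum. In these variables, the map
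$\hat\oS_\ell$ is one iteration of the algorithm of~\cite{IBCH}.

\smallskip
\noindent{\bf Asynchronous ADMM}: \hrulefill
\nopagebreak\\
\noindent When $\ell$ is drawn, each agent $v\in A_\ell$ computes the minimizer
$x(v)$ of
\[
y\mapsto f_v(y)+\sum_{i\,:\,v\in A_i}
\Bigl(\langle\lambda_i(v),y\rangle+\frac\rho2\|y-\bar z_i\|^2\Bigr).
\]
The agents of $A_\ell$ then perform, in this order,
\begin{align*}
\bar z_\ell&\leftarrow\frac1{|A_\ell|}\sum_{w\in A_\ell}x(w)\,,\\
\lambda_\ell(v)&\leftarrow\lambda_\ell(v)+\rho\,(x(v)-\bar z_\ell)
\qquad(v\in A_\ell).
\end{align*}
No other variable is modified.

\noindent\hrulefill
\smallskip

With probability one, every agent $v$ is activated infinitely often, and the
values that it computes form a subsequence of $(x_{\zeta^k}(v))_k$. By
Theorem~\ref{theo:admm}, the estimates of all agents therefore converge almost
surely to a common minimizer of $\sum_vf_v$.

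\end{document}
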